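# Square-summable inertia and common fixed points of two countable families of nonexpansive mappings in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thongpaen, Inthakon, Kaewkhao and Suantai proved that an inertial Ishikawa-type algorithm for two countable families of nonexpansive mappings in a Hilbert space converges weakly when the inertial parameters $\theta_n$ are summable. We study this algorithm in Hadamard spaces under their other hypotheses: a common fixed point, the NST\*-condition, and relaxation parameters bounded away from $0$ and $1$. For $\theta_n\in[0,1]$, we prove that it $\Delta$-converges for all such problems in all Hadamard spaces if and only if $\sum\theta_n^2<\infty$. If this series diverges, an unbounded orbit occurs on a smooth four-dimensional Hadamard manifold. On Hadamard manifolds with curvature bounded below, the algorithm converges if $\limsup n\theta_n^2$ is below an explicit constant. It can diverge on the $2\times2$ positive definite matrices if $\liminf n\theta_n^2$ exceeds a larger constant. Under pinched negative curvature, an explicit range of non-vanishing inertial parameters is allowed. We apply the convergence theorem to convex minimization.

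**Keywords.** Common fixed points; $\Delta$-convergence; Hadamard spaces; Inertial algorithms; Nonexpansive mappings.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $g_1,g_2$ be proper, lower semi-continuous and convex functions on $H$. Consider the task of finding a point which solves both problems
$$\min_{x}g_1(x)\quad\text{and}\quad\min_{x}g_2(x).\tag{1.1}$$
The solutions are the common fixed points of the proximity operators of $g_1$ and $g_2$. When the step sizes vary, one obtains two countable families of nonexpansive mappings. The same reformulation is available in Hadamard spaces [3], which include Hilbert spaces, hyperbolic spaces and the manifolds of positive definite matrices.

The classical methods for approximating fixed points are those of Mann [14] and Ishikawa [11]. For countable families, Nakajo, Shimoji and Takahashi [16] introduced the NST\*-condition. Inertial terms go back to Polyak [18], and Alvarez and Attouch [1] added them to the proximal point method for monotone operators. The inertial Mann iteration
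$$z_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda_n)z_n+\lambda_nT_nz_n$$
and its special cases were analyzed by Maingé [13], Boţ, Csetnek and Hendrich [4], Attouch and Cabot [2], and Maulén, Fierro and Peypouquet [15]. For $\theta_n\uparrow\theta<1$ and $\lambda_n\to\lambda>0$, the parameter condition in [15] reads
$$\lambda(1-\theta+2\theta^2)<(1-\theta)^2.\tag{1.2}$$

In 2023, Thongpaen, Inthakon, Kaewkhao and Suantai [20] considered two families $\{S_n\}$, $\{T_n\}$ of nonexpansive mappings with a common fixed point, and the scheme
$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\beta_nz_n+(1-\beta_n)T_nz_n,\\ x_{n+1}=\alpha_ny_n+(1-\alpha_n)S_ny_n.\end{cases}\tag{1.3}$$
Their main result [20, Theorem 3.1] gives weak convergence to a common fixed point if both families satisfy the NST\*-condition, $\alpha_n$ and $\beta_n$ stay away from $0$ and $1$, and $\sum\theta_n<\infty$.

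On Hadamard manifolds, inertial Mann methods for a single mapping were studied by Khammahawong, Chaipunya and Kumam [12], Yao, Jin and Zhao [21], and Sahu, Sharma and Gautam [19]. Després and Pischke [9] treated an inertial proximal method for an equilibrium problem. They discuss both the orbit-dependent condition $\sum\theta_nd^2(x_n,x_{n-1})<\infty$ and a priori conditions in the spirit of [1, 4]. In the different setting of oracle complexity, negative curvature is known to obstruct acceleration [8, 10].

In this paper we determine how much inertia the scheme (1.3) tolerates in Hadamard spaces. Keeping the other hypotheses of [20], we prove the following.

1. The condition $\sum\theta_n^2<\infty$ suffices in every Hadamard space, even for quasi-nonexpansive mappings. Conversely, every sequence in $[0,1]$ with $\sum\theta_n^2=\infty$ produces an unbounded orbit for some nonexpansive families on some smooth four-dimensional Hadamard manifold.
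2. For Hadamard manifolds with curvature bounded below, the critical order of $\theta_n$ is $n^{-1/2}$. Small multiples of $n^{-1/2}$ give convergence, while large multiples can fail on the positive definite matrices.
3. Under pinched negative curvature, $\theta_n$ need not tend to zero. In hyperbolic space with constant parameters $\alpha_n=\beta_n\le2/3$, our bound on the inertia cannot be increased.

To our knowledge these results are new. The first contains [20, Theorem 3.1]. In Hilbert spaces our argument also gives the bound (1.2). We include this case for comparison and do not claim that bound as new.

Section 2 collects definitions and lemmas. Section 3 contains the convergence theorem and its converses. Section 4 treats problem (1.1), and Section 5 concludes the paper.

## 2. Preliminaries

We refer to [3, 5] for the facts recalled here. In a geodesic space $(X,d)$, let $\lambda x\oplus(1-\lambda)y$ be the point of the segment $[x,y]$ at distance $(1-\lambda)d(x,y)$ from $x$. A *Hadamard space* is a complete geodesic space in which
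$$d^2(\lambda x\oplus(1-\lambda)y,p)\le\lambda d^2(x,p)+(1-\lambda)d^2(y,p)-\lambda(1-\lambda)d^2(x,y)\tag{2.1}$$
for all $x,y,p$ and $\lambda\in[0,1]$. Segments are then unique, and $d(\cdot,p)$ is convex along them. A *Hadamard manifold* is a complete, simply connected, finite-dimensional Riemannian manifold with sectional curvature $K\le0$.

For a bounded sequence $\{x_n\}$ in a Hadamard space, the function $\limsup_n d(x_n,\cdot)$ has a unique minimizer, called the asymptotic center. The sequence *$\Delta$-converges* to $x$ if $x$ is the asymptotic center of every subsequence. Every bounded sequence has a $\Delta$-convergent subsequence, and $\omega_\Delta(x_n)$ denotes the set of limits of such subsequences. In a Hilbert space $\Delta$-convergence is weak convergence, and on a Hadamard manifold it is ordinary convergence.

Let $F(T)$ be the fixed point set of $T:X\to X$. The mapping $T$ is *nonexpansive* if it is $1$-Lipschitz. It is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $d(Tx,p)\le d(x,p)$ for all $x\in X$ and $p\in F(T)$. As in [16], a family $\{T_n\}$ satisfies the *NST\*-condition* if, for every bounded sequence $\{u_n\}$,
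$$d(u_n,T_nu_n)\to0\ \text{ and }\ d(u_n,u_{n+1})\to0\quad\Longrightarrow\quad\omega_\Delta(u_n)\subset\bigcap_nF(T_n).$$

Put $\psi(t)=\log\cosh t$. On $(0,\infty)$, the ratio $\psi(t)/t$ is nondecreasing by convexity, and $\psi(t)/t^2=\int_0^1t^{-1}\tanh(ts)\,ds$ is nonincreasing. Hence
$$\psi(kt)\ge\min\{k,k^2\}\,\psi(t)\qquad(k,t\ge0).\tag{2.2}$$

We need five lemmas. The first is the standard metric form of Opial's lemma.

**Lemma 2.1.** *Let $\{x_n\}$ be a sequence in a Hadamard space and let $\Omega$ be a nonempty subset. If $\lim d(x_n,p)$ exists for all $p\in\Omega$ and $\omega_\Delta(x_n)\subset\Omega$, then $\{x_n\}$ $\Delta$-converges to a point of $\Omega$.*

*Proof.* Let $v$ be the asymptotic center of a subsequence $\{x_{n_k}\}$. A further subsequence $\Delta$-converges to some $u\in\Omega$. Then $\lim_nd(x_n,u)\le\limsup_kd(x_{n_k},v)$, so $v=u\in\Omega$. If $v_0$ is the asymptotic center of the whole sequence, the minimality of $v$ gives $\lim_nd(x_n,v)\le\limsup_nd(x_n,v_0)$. Thus $v=v_0$. □

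The weights $t_n$ in the next proof are those of Attouch and Cabot [2].

**Lemma 2.2.** *Let $u_n,\xi_n,\eta_n\ge0$, $0\le A<B$ and $\theta<1$. Suppose that, for all large $n$, we have $0\le\theta_n\le\theta$ and*
$$u_{n+1}-u_n\le\theta_n(u_n-u_{n-1})+A\xi_{n-1}-B\eta_n,\qquad\xi_n\le\theta_n\xi_{n-1}+(1-\theta)\eta_n.$$
*Then $\sum(\xi_n+\eta_n)<\infty$ and $\{u_n\}$ converges.*

*Proof.* We discard finitely many indices. Let $t_n=1+\sum_{k>n}\theta_{n+1}\cdots\theta_k$. Then $1\le t_n\le1/(1-\theta)$ and $\theta_nt_n=t_{n-1}-1$. Fix $C\in(A,B)$ and put
$$D_n=u_{n+1}-u_n+\frac{C}{1-\theta}\xi_n,\qquad E_n=u_n+t_nD_n.$$
The hypotheses give $D_n\le\theta_nD_{n-1}+A\xi_{n-1}-(B-C)\eta_n$. Multiplying by $t_n$, we obtain
$$E_n\le E_{n-1}-\frac{C-A}{1-\theta}\xi_{n-1}-(B-C)\eta_n.\tag{2.3}$$
In particular, $\{E_n\}$ is nonincreasing. The inequality $E_n\ge u_n+t_n(u_{n+1}-u_n)$ gives $u_{n+1}\le\max\{u_n,E_n\}$, so $\{u_n\}$ is bounded. The same inequality then shows that $\{E_n\}$ is bounded below, and (2.3) gives the summability.

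Finally, $[u_{n+1}-u_n]_+\le\theta[u_n-u_{n-1}]_++A\xi_{n-1}$. Hence $\sum[u_{n+1}-u_n]_+<\infty$, and $\{u_n\}$ converges. □

Part (i) of the next lemma is the usual curvature distortion bound; compare [22].

**Lemma 2.3.** *Let $X$ be a Hadamard manifold with $K\ge-b^2$, $b>0$. Let $p\in X$, let $\gamma$ be a unit-speed geodesic, and put $r=d(\gamma(\cdot),p)$.*

(i) *We have $(r^2)''\le2(1+br)$.*

*Suppose also that $K\le-1$, and put $u=\psi(d(\cdot,p))$ and $g=u\circ\gamma$.*

(ii) *For $s\le t$, we have $g'(t)-g'(s)\le2\tanh(b(t-s)/2)$.*

(iii) *Let $0<\nu\le\min\{1,\varrho\}$. If $y\in[z,w]$, $d(z,y)=e$, $d(y,w)\ge\varrho e$ and $d(w,p)\le d(z,p)$, then*
$$u(y)\le u(z)-\frac{\nu^2}{\varrho}\,\psi\Big(\frac{\varrho e}{\nu}\Big).$$

*Proof.* Where $r>0$, the Hessian comparison theorem [17] gives $r''\le b\coth(br)(1-r'^2)$. If $K\le-1$, it also gives $r''\ge\coth(r)(1-r'^2)$. The functions $r^2$ and $g$ are smooth, so inequalities for their derivatives extend to $r=0$ by continuity. Part (i) follows from $1\le t\coth t\le1+t$.

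Now let $K\le-1$, so that we may assume $b\ge1$. We have
$$g''=r'^2\operatorname{sech}^2r+r''\tanh r,\qquad1-g'^2=r'^2\operatorname{sech}^2r+1-r'^2.$$
Since $\tanh r\le\tanh(br)$, it follows that
$$1-g'^2\le g''\le b(1-g'^2).$$
The upper bound says that $(\operatorname{artanh}g')'\le b$. As $\tanh(x+c)-\tanh x\le2\tanh(c/2)$ for $c\ge0$, this proves (ii).

The lower bound says that $(\cosh r)''\ge\cosh r$. For (iii) we may assume $e>0$. Put $l=d(y,w)$. Comparison with the solution of $f''=f$ having the same boundary values gives
$$\cosh d(y,p)\le\frac{\sinh l\,\cosh d(z,p)+\sinh e\,\cosh d(w,p)}{\sinh(e+l)}\le\frac{\cosh\frac{e-l}2}{\cosh\frac{e+l}2}\cosh d(z,p).$$
Thus $u(z)-u(y)\ge\ell(e,l)$, where $\ell(s,t)=\psi(\frac{s+t}2)-\psi(\frac{s-t}2)$.

The function $\ell$ is symmetric and nondecreasing in each variable on $[0,\infty)^2$. It is concave in $s\in[0,t]$, with $\ell(0,t)=0$ and $\ell(t,t)=\psi(t)$. Hence $\ell(s,t)\ge(s/t)\psi(t)$ for $s\le t$. With $L=\max\{1,\varrho\}$, we get
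$$\ell(e,l)\ge\ell(e,\varrho e)\ge\varrho L^{-2}\psi(Le).$$
Now apply (2.2) with $k=L\nu/\varrho\le1$. □

The following is a local form of the familiar thinness of triangles in negative curvature.

**Lemma 2.4.** *Let $N$ be a two-dimensional Hadamard manifold, $q_1,q_2,q_3\in N$, $y\in[q_1,q_2]$ and $\delta>0$. If $K\le-2/\delta^2$ on the ball $B(y,\delta)$, then $y$ is within distance $\delta$ of $[q_1,q_3]\cup[q_2,q_3]$.*

*Proof.* This is clear if the three points lie on one geodesic. Otherwise the triangle bounds a disc whose total curvature exceeds $-\pi$, by the Gauss–Bonnet theorem. If the assertion failed, this disc would contain one of the two halves into which $[q_1,q_2]$ divides $B(y,\delta)$. That half has area at least $\pi\delta^2/2$, because $\exp_y$ does not decrease area. The total curvature would then be at most $-\pi$, a contradiction. □

The last lemma realizes prescribed steps by nonexpansive mappings.

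**Lemma 2.5.** *Let $M$ be a Hadamard manifold, $p\in M$, $|x|=d(x,p)$, and $z_n,w_n\in M$ with $z_n\ne p$.*

(i) *Suppose that $|w_n|\le|z_n|$ for all $n$ and $\liminf(|z_n|-|w_n|)>0$. Then there are nonexpansive mappings $T_n$ on $M$, satisfying the NST\*-condition, with $T_nz_n=w_n$ and $\bigcap F(T_n)=\{p\}$.*

(ii) *Suppose that $0<v_n\le v_n'$, $|w_n|^2+v_n'^2\le|z_n|^2+v_n^2$ and $|w_n|/v_n'\to0$. Then there are nonexpansive mappings $T_n$ on $M\times\mathbb R$, satisfying the NST\*-condition, with $T_n(z_n,v_n)=(w_n,v_n')$ and $\bigcap F(T_n)=\{p\}\times[0,\infty)$.*

*Proof.* Let $\gamma_n$ be a unit-speed ray from $p$ through $w_n$.

(i) Put $T_nx=\gamma_n\big([\,|x|-|z_n|+|w_n|\,]_+\big)$. This mapping is nonexpansive, fixes $p$, and sends $z_n$ to $w_n$. Moreover, $d(x,T_nx)\ge\min\{|x|,|z_n|-|w_n|\}$. So $d(u_n,T_nu_n)\to0$ implies $u_n\to p$, which proves the remaining claims.

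(ii) In $\mathbb R^2$, consider the mapping which fixes each point of $\{0\}\times[0,\infty)$ and sends $(|z_n|,v_n)$ to $(|w_n|,v_n')$. It is nonexpansive, because
$$|w_n|^2+(v_n'-\tau)^2\le|z_n|^2+(v_n-\tau)^2\qquad(\tau\ge0).$$
By Kirszbraun's theorem it has a nonexpansive extension to $\mathbb R^2$. Let $G_n$ be this extension followed by the projection onto the convex cone generated by $(0,1)$ and $(|w_n|,v_n')$. Define
$$T_n(x,v)=(\gamma_n(s),\tau),\quad\text{where }(s,\tau)=G_n(|x|,v).$$
Then $T_n$ is nonexpansive, fixes the ray $R=\{p\}\times[0,\infty)$ pointwise, and takes the prescribed value. Its range lies in $\{(x,v):v\ge0,\ |x|\le v|w_n|/v_n'\}$. Hence, if $\{u_n\}$ is bounded and $d(u_n,T_nu_n)\to0$, then $d(u_n,R)\to0$. Taking constant sequences gives $\bigcap F(T_n)=R$, and the NST\*-condition follows. □

## 3. Main Results

Let $X$ be a Hadamard space in which geodesic segments extend to lines; see Remark 3.1 for arbitrary Hadamard spaces. Let $\{S_n\}$ and $\{T_n\}$ be families of self-mappings of $X$, and put $\Omega=\bigcap_nF(S_n)\cap\bigcap_nF(T_n)$. The geodesic form of (1.3) is the following.

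> **Algorithm 1.** Geodesic inertial modified Ishikawa algorithm.
>
> **Initial step.** Choose $x_0,x_1\in X$, $\{\theta_n\}\subset[0,\infty)$ and $\{\alpha_n\},\{\beta_n\}\subset(0,1)$.
>
> **Iterative step.** For $n\ge1$, choose $z_n$ with $x_n\in[x_{n-1},z_n]$ and $d(x_n,z_n)=\theta_nd(x_{n-1},x_n)$. Set
> $$y_n=\beta_nz_n\oplus(1-\beta_n)T_nz_n,\qquad x_{n+1}=\alpha_ny_n\oplus(1-\alpha_n)S_ny_n.$$

On a Hadamard manifold, $z_n=\exp_{x_n}(-\theta_n\exp_{x_n}^{-1}x_{n-1})$. As in [20], we assume
$$\liminf\alpha_n(1-\alpha_n)>0,\qquad\liminf\beta_n(1-\beta_n)>0.\tag{3.1}$$
Write $\alpha=\liminf\alpha_n$, $\beta=\liminf\beta_n$, $\theta=\limsup\theta_n$, and
$$\rho_1=\frac{\beta}{1-\beta},\qquad\rho_2=\frac{\alpha}{1-\alpha},\qquad\rho=\frac{\rho_1\rho_2}{\rho_1+\rho_2},\qquad\nu=\min\{1,\rho_1,\rho_2\}.$$

**Theorem 3.1.** *Let $\{S_n\}$ and $\{T_n\}$ be families of quasi-nonexpansive mappings on $X$ which satisfy the NST\*-condition, with $\Omega\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm 1. Assume (3.1) and one of the following:*

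(a) $\sum\theta_n^2<\infty$;

(b) *$X$ is a Hadamard manifold with curvature bounded below, and $\limsup n\theta_n^2<\rho$;*

(c) *$X$ is a Hadamard manifold with $-b^2\le K\le-a^2$, where $0<a\le b$, and*
$$\frac ba\,\theta(1+\theta)<\rho(1-\theta)^2,\qquad2\theta<\nu(1-\theta);$$

(d) *$X$ is a Hilbert space, $\theta<1$, and $\theta(1+\theta)<\rho(1-\theta)^2$.*

*Then $\{x_n\}$ $\Delta$-converges to a point of $\Omega$, and*
$$\sum_n\big[d^2(x_n,x_{n+1})+d^2(z_n,T_nz_n)+d^2(y_n,S_ny_n)\big]<\infty.\tag{3.2}$$

*Proof.* The inequalities in (b)–(d) are strict. We may therefore decrease $\alpha,\beta$ and increase $\theta$ slightly, changing $\rho_1,\rho_2,\rho,\nu$ accordingly, so that $\alpha_n\ge\alpha$, $\beta_n\ge\beta$ and $\theta_n\le\theta<1$ for large $n$. All estimates below are for large $n$.

Fix $p\in\Omega$ and put
$$r_n=d(x_n,p),\quad d_n=d(x_n,x_{n+1}),\quad e_n'=d(z_n,y_n),\quad e_n''=d(y_n,x_{n+1}),\quad e_n=e_n'+e_n''.$$
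Note that $e_n'=(1-\beta_n)d(z_n,T_nz_n)$ and $e_n''=(1-\alpha_n)d(y_n,S_ny_n)$. Two applications of (2.1) and the Cauchy–Schwarz inequality give
$$r_{n+1}^2\le d^2(z_n,p)-\rho_1e_n'^2-\rho_2e_n''^2\le d^2(z_n,p)-\rho e_n^2.\tag{3.3}$$
The triangle inequality gives
$$d_n\le\theta_nd_{n-1}+e_n.\tag{3.4}$$
Since $\theta_n+(1-\theta)\le1$, every convex nondecreasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ satisfies
$$\Phi(d_n)\le\theta_n\Phi(d_{n-1})+(1-\theta)\,\Phi\Big(\frac{e_n}{1-\theta}\Big).\tag{3.5}$$
We show in each case that
$$\sum(d_n^2+e_n^2)<\infty\quad\text{and}\quad\lim r_n\text{ exists}.\tag{3.6}$$

*Case (a).* Choose $0<\sigma<\sigma'<\sigma''<\rho$, and put $W_n=r_n^2+\sigma'd_{n-1}^2$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}d^2(z_n,p)\le(r_n+\theta_nd_{n-1})^2&\le\Big(1+\frac{\theta_n^2}\sigma\Big)(r_n^2+\sigma d_{n-1}^2)\\&\le\Big(1+\frac{\theta_n^2}\sigma\Big)W_n-(\sigma'-\sigma)d_{n-1}^2.\end{aligned}$$
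By (3.4) and Young's inequality,
$$\sigma'd_n^2\le\sigma''e_n^2+\frac{\sigma'\sigma''}{\sigma''-\sigma'}\theta_n^2d_{n-1}^2.$$
We combine these estimates with (3.3). Since $\theta_n\to0$, there is $c>0$ such that
$$W_{n+1}\le\Big(1+\frac{\theta_n^2}{\sigma}\Big)W_n-c\,(d_{n-1}^2+e_n^2).\tag{3.7}$$
The product $\prod(1+\theta_n^2/\sigma)$ is finite, so $\{W_n\}$ is bounded and $\sum\theta_n^2W_n<\infty$. By (3.7), $\{W_n\}$ converges and $\sum(d_n^2+e_n^2)<\infty$. This proves (3.6).

For the other cases, let $\gamma$ be a unit-speed geodesic with $\gamma(-d_{n-1})=x_{n-1}$, $\gamma(0)=x_n$ and $\gamma(\theta_nd_{n-1})=z_n$. For a smooth function $u$ on $X$ and $g=u\circ\gamma$, we have
$$u(z_n)-u(x_n)=\theta_n\big(u(x_n)-u(x_{n-1})\big)+\theta_n\int_0^{d_{n-1}}\big[g'(\theta_n\tau)-g'(-\tau)\big]\,d\tau.\tag{3.8}$$

*Cases (b) and (d).* Take $u=d^2(\cdot,p)$. In case (d), put $\zeta_n=1$. In case (b), put $\zeta_n=1+b(r_n+d_{n-1})$, where $K\ge-b^2$. Then $g''\le2\zeta_n$ along $[x_{n-1},z_n]$, by Lemma 2.3(i) in case (b). Hence (3.3) and (3.8) yield
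$$r_{n+1}^2-r_n^2\le\theta_n(r_n^2-r_{n-1}^2)+\zeta_n\theta_n(1+\theta_n)d_{n-1}^2-\rho e_n^2.\tag{3.9}$$

In case (b), inequality (3.7) still holds, since its proof used only $\theta_n\to0$. Choose $\sigma>\limsup n\theta_n^2$ there. Then $W_n=O(n^\tau)$ for some $\tau<1$. Thus $\zeta_n=O(n^{\tau/2})$ and $\zeta_n\theta_n\to0$.

In both cases, therefore, $\zeta_n\theta_n(1+\theta_n)\le A$ eventually, for some $A<B:=\rho(1-\theta)^2$. By (3.9) and (3.5) with $\Phi(t)=t^2$, Lemma 2.2 applies to $u_n=r_n^2$, $\xi_n=d_n^2$ and $\eta_n=e_n^2/(1-\theta)^2$. This gives (3.6).

*Case (c).* Rescaling the metric changes neither the algorithm nor $b/a$, so let $a=1$. Take $u=\psi(d(\cdot,p))$ and $\Phi(t)=\psi(b(1+\theta)t/2)$. By Lemma 2.3(ii), the last term of (3.8) is at most
$$\frac{4\theta_n}{b(1+\theta_n)}\,\psi\Big(\frac{b(1+\theta_n)d_{n-1}}2\Big)\le A\,\Phi(d_{n-1}),\qquad A:=\frac{4\theta}{b(1+\theta)}.$$
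Next, Lemma 2.3(iii), the convexity of $\psi$ and the identity $\rho/\rho_1+\rho/\rho_2=1$ give
$$u(z_n)-u(x_{n+1})\ge\frac{\nu^2}{\rho_1}\psi\Big(\frac{\rho_1e_n'}\nu\Big)+\frac{\nu^2}{\rho_2}\psi\Big(\frac{\rho_2e_n''}\nu\Big)\ge\frac{\nu^2}{\rho}\psi\Big(\frac{\rho e_n}\nu\Big).$$
By (2.2) with $k=\frac{2\rho(1-\theta)}{\nu b(1+\theta)}$, the right side is at least $B\,\Phi(e_n/(1-\theta))$, where
$$B:=\min\Big\{\frac{2\nu(1-\theta)}{b(1+\theta)},\ \frac{4\rho(1-\theta)^2}{b^2(1+\theta)^2}\Big\}.$$
The two inequalities in (c) say exactly that $A<B$. By (3.5), Lemma 2.2 applies to $u_n=\psi(r_n)$, $\xi_n=\Phi(d_n)$ and $\eta_n=\Phi(e_n/(1-\theta))$. Since $\Phi$ is increasing and comparable to $t^2$ near $0$, we obtain (3.6).

*Conclusion.* From (3.1) and (3.6) we get (3.2). Also, $d(x_n,z_n)\to0$ and $d(x_n,y_n)\to0$. Thus $\{z_n\}$ and $\{y_n\}$ are bounded, the distances between their consecutive terms tend to zero, and $\omega_\Delta(z_n)=\omega_\Delta(y_n)=\omega_\Delta(x_n)$. We apply the NST\*-condition for $\{T_n\}$ to $\{z_n\}$, and that for $\{S_n\}$ to $\{y_n\}$. This gives $\omega_\Delta(x_n)\subset\Omega$, and Lemma 2.1 completes the proof. □

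**Remark 3.1.** The only property of $z_n$ used in case (a) is $d(z_n,x_n)\le\theta_nd(x_n,x_{n-1})$. So case (a) holds for any such choice of $z_n$, in every Hadamard space, whether or not geodesics extend. Since summable sequences are square summable, case (a) contains [20, Theorem 3.1].

For nonexpansive mappings and constant parameters in a Hilbert space, the mapping $z_n\mapsto x_{n+1}$ is $\lambda$-averaged with $\lambda=1/(1+\rho)$; see [7]. With this $\lambda$, the inequality in (d) is (1.2).

We turn to the converses. An *admissible pair* on $X$ consists of two families $\{S_n\}$, $\{T_n\}$ of nonexpansive mappings which satisfy the NST\*-condition and have $\Omega\neq\emptyset$. The symbol $\mathbb H^2$ denotes a hyperbolic plane of any constant negative curvature.

**Theorem 3.2.** *Let $\{\theta_n\}\subset[0,1]$, let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy (3.1), and put $\varepsilon=\inf_n\min\{1-\alpha_n,1-\beta_n\}>0$.*

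(i) *If $\sum\theta_n^2=\infty$, there are a four-dimensional Hadamard manifold and an admissible pair on it for which Algorithm 1 has an unbounded orbit with $x_0=x_1$.*

(ii) *If $\liminf n\theta_n^2>500/\varepsilon$, such a pair and such an orbit exist on every Hadamard manifold containing a totally geodesic copy of $\mathbb H^2\times\mathbb R$.*

(iii) *If the three parameter sequences are constant and $\theta(1+\theta)>\rho(1-\theta)^2$, there is an admissible pair on $\mathbb H^2$ for which Algorithm 1 has a non-convergent orbit.*

Parts (i) and (ii) rest on one construction in the product of a surface and a line. On the surface, the step with $T_n$ moves toward the fixed point, and the step with $S_n$ moves outward again in a different direction. The line coordinate compensates for both moves. At distance about $m$ from the fixed point, moves of length $h$ lose only a distance of order $h^2/m$. The next extrapolation points outward and gains about $\theta_{n+1}h$. Taking $h$ to be a small multiple of $\theta_{n+1}m$ leaves a net gain of order $\theta_{n+1}^2m$. The following lemma makes this precise.

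**Lemma 3.1.** *Let the parameters be as in Theorem 3.2, and put $\kappa=\varepsilon/500$. Let $m_n>0$ satisfy*
$$m_n\le m_{n+1}\le m_n+\delta_n,\qquad\text{where }\delta_n=\kappa\theta_{n+1}^2m_n.$$
*Let $N$ be a two-dimensional Hadamard manifold with metric $ds^2+f(s)^2d\varphi^2$ in polar coordinates about a point $o$. Suppose that $K\le-2/\delta_n^2$ on $\{m_n/2\le s\le m_n\}$ whenever $\delta_n>0$. Put $M=N\times\mathbb R$, $p=(o,0)$ and $|x|=d(x,p)$.*

*Then there are points $x_n,z_n,y_n,w_n,w_n'\in M$, with $x_0=x_1$ and with $z_n$ as in Algorithm 1, such that for all $n\ge1$,*
$$y_n=\beta_nz_n\oplus(1-\beta_n)w_n,\qquad x_{n+1}=\alpha_ny_n\oplus(1-\alpha_n)w_n',$$
$$|x_n|\ge m_n,\qquad0<|z_n|,|y_n|\le3m_n,\tag{3.10}$$
$$|w_n|^2\le|z_n|^2-2m_n\delta_n,\qquad|w_n'|^2\le|y_n|^2-2m_n\delta_n.\tag{3.11}$$

*Proof.* Write points of $M$ as $x=(\hat x,t(x))$, and put $s(x)=s(\hat x)=d(\hat x,o)$. Let $c_n$ be the unit-speed ray from $o$ through $\hat z_n$. We construct the points inductively so that
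$$t(x_n)=m_n,\qquad s(z_n),\,t(z_n)\in\big[m_n,(1+\tfrac\varepsilon2)m_n\big],\qquad d(\hat x_n,c_n(m_n))\le10\kappa m_n.\tag{3.12}$$
For $n=1$, take $x_0=x_1=z_1$ with $s(x_1)=t(x_1)=m_1$.

Assume (3.12). Write $m=m_n$, $\delta=\delta_n$, $\vartheta=\theta_{n+1}$ and $h=11\kappa\vartheta m$. Then
$$11\delta=\vartheta h\le h,\qquad2h\le\varepsilon m/2,\qquad8h^2=968\kappa m\delta\le2\varepsilon m\delta.\tag{3.13}$$

*Step 1: the points $y_n$ and $w_n$.* The set $c_n([0,\infty))\times\mathbb R$ is a convex flat half-plane with Euclidean coordinates $(s,t)$. It contains $p=(0,0)$ and $z_n$. In these coordinates, put
$$y_n=(m-h-5\delta,\ m+h+3\delta).$$
This choice and (3.12) give (3.10).

Let $\lambda=1-\beta_n\in[\varepsilon,1)$. For $\xi\in[m,(1+\varepsilon/2)m]^2$, define $w(\xi)=(y_n-\beta_n\xi)/\lambda$. Both coordinates of $w(\xi)$ are nonnegative, because
$$\beta_n(1+\varepsilon/2)m\le(1-\varepsilon/2)m\le m-2h\le s(y_n).$$
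Consequently $|\xi|^2-|w(\xi)|^2$ is nondecreasing in both coordinates of $\xi$. At $\xi=(m,m)$, (3.13) gives
$$\lambda\big(|\xi|^2-|w(\xi)|^2\big)=4m\delta-\frac{(h+5\delta)^2+(h+3\delta)^2}{\lambda}\ge4m\delta-\frac{8h^2}\varepsilon\ge2m\delta.$$
Hence $w_n=w(z_n)$ satisfies the first inequality in (3.11).

If $\vartheta=0$, then $h=\delta=0$ and $m_{n+1}=m$. In that case we take $w_n'=x_{n+1}=z_{n+1}=y_n$, which completes the induction step. From now on let $\vartheta>0$.

*Step 2: the points $x_{n+1}$ and $w_n'$.* Let $\gamma$ be a unit-speed geodesic of $N$, perpendicular to $c_n$, with $\gamma(0)=\hat y_n$. The ball $B(\hat y_n,\delta)$ lies in $\{m/2\le s\le m\}$. Apply Lemma 2.4 to the triangle with vertices $\gamma(-h),\gamma(h),\hat x_n$. After reversing $\gamma$ if necessary, we find
$$q\in[\hat x_n,\gamma(h)]\quad\text{with}\quad d(q,\hat y_n)\le\delta.$$
Let $\mu=1-\alpha_n$ and $k=t(y_n)-m_{n+1}\in[h+2\delta,h+3\delta]$. Put
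$$x_{n+1}=(\gamma(h),m_{n+1}),\qquad w_n'=\big(\gamma(h/\mu),\ t(y_n)-k/\mu\big).$$
Then $x_{n+1}=\alpha_ny_n\oplus(1-\alpha_n)w_n'$. Since $s(w_n')\le s(y_n)+h/\mu$ and $s(y_n)\le m\le t(y_n)$, we have
$$\mu\big(|y_n|^2-|w_n'|^2\big)\ge2t(y_n)k-2s(y_n)h-\frac{h^2+k^2}\mu\ge4m\delta-\frac{8h^2}{\varepsilon}\ge2m\delta.$$
This proves the second inequality in (3.11).

*Step 3: the gain from the extrapolation.* Apply Lemma 2.4 to the triangle with vertices $\gamma(-h),\gamma(h),o$, which is symmetric under reflection in $c_n$. It shows that $[o,\gamma(h)]$ passes within $\delta$ of $\hat y_n$. Therefore $s(y_n)+h-2\delta\le s(x_{n+1})\le s(y_n)+h$, that is,
$$m-7\delta\le s(x_{n+1})\le m-5\delta.\tag{3.14}$$
Since $s(q)\le s(y_n)+\delta$, we also have
$$s(x_{n+1})-s(q)\ge h-3\delta>\delta.\tag{3.15}$$
The points $\hat x_n,q,\hat x_{n+1},\hat z_{n+1}$ lie in this order on one geodesic, and
$$d(\hat x_{n+1},\hat z_{n+1})=\vartheta\,d(\hat x_n,\hat x_{n+1})\ge\vartheta\,d(q,\hat x_{n+1}).$$
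The convexity of $s$, together with (3.13)–(3.15), now gives
$$s(z_{n+1})\ge s(x_{n+1})+\vartheta(h-3\delta)\ge m-7\delta+11\delta-3\delta\ge m_{n+1}.$$

*Step 4: the remaining parts of (3.12).* Passing through $c_n(m)$ and $\hat y_n$, we get
$$d(\hat x_n,\hat x_{n+1})\le10\kappa m+(h+5\delta)+h\le37\kappa m.$$
Hence $s(z_{n+1})\le(1+37\kappa)m\le(1+\varepsilon/2)m_{n+1}$. Moreover,
$$t(z_{n+1})=m_{n+1}+\vartheta(m_{n+1}-m)\in[m_{n+1},(1+\kappa)m_{n+1}].$$
By (3.14), Lemma 2.4 applies at the point $\hat x_{n+1}\in[q,\hat z_{n+1}]$, with third vertex $o$. By (3.15), this point is not within $\delta$ of $[o,q]$. So it is within $\delta$ of a point $c_{n+1}(\tau)$, and $\tau\in[m-8\delta,m-4\delta]$ by (3.14). Therefore
$$d(\hat x_{n+1},c_{n+1}(m_{n+1}))\le10\delta\le10\kappa m_{n+1}.$$
This completes the induction. □

*Proof of Theorem 3.2.* (i) Let $m_1=1$ and $m_{n+1}=m_n+\kappa\theta_{n+1}^2$. Then $m_{n+1}\le m_n+\delta_n$ and $m_n\to\infty$. The intervals $[m_n/2,m_n]$ form a locally finite family in $[1/2,\infty)$. So there is a smooth function $\chi\ge0$ on $[0,\infty)$, vanishing near $0$, with $\chi\ge2/\delta_n^2$ on $[m_n/2,m_n]$ whenever $\delta_n>0$.

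Let $f''=\chi f$, $f(0)=0$ and $f'(0)=1$. Then $f(s)\ge s$, with equality near $0$. Thus $ds^2+f(s)^2d\varphi^2$ is a smooth complete metric on the plane, with curvature $-\chi(s)$. Call this surface $N$, and take the points of $M=N\times\mathbb R$ given by Lemma 3.1.

To obtain the NST\*-condition, we add a fourth coordinate. Put $v_0=v_1=1$ and
$$\bar v_n=v_n+\theta_n(v_n-v_{n-1}),\qquad v_n'=(\bar v_n^2+2m_n\delta_n)^{1/2},\qquad v_{n+1}=\beta_n\bar v_n+(1-\beta_n)v_n'.$$
By induction, $1\le v_n\le\bar v_n\le v_{n+1}\le v_n'$. Expanding the square gives $v_{n+1}^2\ge\bar v_n^2+(1-\beta_n)^2(v_n'^2-\bar v_n^2)$. Since $m_n\delta_n=m_n^2(m_{n+1}-m_n)$ and $m_{n+1}\le(1+\kappa)m_n$, we obtain
$$v_{n+1}^2-v_n^2\ge2\varepsilon^2m_n^2(m_{n+1}-m_n)\ge\frac{\varepsilon^2}{2}(m_{n+1}^3-m_n^3).$$
Hence $v_n^2\ge\varepsilon^2m_n^3/2$, and $m_n/v_n\to0$.

By (3.10), (3.11) and Lemma 2.5(ii), there is an admissible pair on $M\times\mathbb R$, with $\Omega=\{p\}\times[0,\infty)$, such that
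$$T_n(z_n,\bar v_n)=(w_n,v_n'),\qquad S_n(y_n,v_{n+1})=(w_n',v_{n+1}).$$
The sequence $\{(x_n,v_n)\}$ is an unbounded orbit of Algorithm 1, and its first two terms coincide.

(ii) Let $m_{n+1}=m_n+\delta_n=(1+\kappa\theta_{n+1}^2)m_n$. There is $\tau>1$ with $\kappa\theta_n^2\ge\tau/n$ for large $n$. Thus $m_n/m_1\ge cn^\tau$ for some $c>0$, and $\delta_n/m_1\to\infty$. The ratios $\delta_n/m_1$ do not depend on $m_1$. We can therefore choose $m_1$ so large that $N=\mathbb H^2$ satisfies the curvature hypothesis of Lemma 3.1 for every $n$ with $\delta_n>0$.

By (3.10) and (3.11), both $|z_n|-|w_n|$ and $|y_n|-|w_n'|$ are at least $\delta_n/3$, which tends to infinity. Lemma 2.5(i), applied in the ambient manifold, gives an admissible pair with $T_nz_n=w_n$ and $S_ny_n=w_n'$. The orbit satisfies $|x_n|\ge m_n\to\infty$.

(iii) We first work in the Euclidean plane $\mathbb C$. For small $\varphi>0$, put
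$$x_0=e^{-i\varphi},\qquad x_1=1,\qquad x_2=e^{i\varphi},\qquad z_1=1+\theta-\theta e^{-i\varphi},\qquad\omega=x_2/z_1.$$
Then $\log\omega=i(1-\theta)\varphi-\frac12\theta(1+\theta)\varphi^2+O(\varphi^3)$. The numbers $\omega_j=\omega^{\rho/\rho_j}$, $j=1,2$, satisfy $\omega_1\omega_2=\omega$ and
$$1-|\omega_j|^2-\rho_j|1-\omega_j|^2=\frac{\rho}{\rho_j}\big[\theta(1+\theta)-\rho(1-\theta)^2\big]\varphi^2+O(\varphi^3).$$
Fix a small $\varphi$ for which both expressions are positive. Put $y_1=\omega_1z_1$, and define $w_1,w_1'$ by $y_1=\beta z_1+(1-\beta)w_1$ and $x_2=\alpha y_1+(1-\alpha)w_1'$. Then
$$(1-\beta)(|z_1|^2-|w_1|^2)=|z_1|^2-|y_1|^2-\rho_1|z_1-y_1|^2>0,$$
and similarly $|w_1'|<|y_1|$.

Now transfer $x_0,x_1,y_1,x_2$ to $\mathbb H^2$ by $\xi\mapsto\exp_p(\eta\xi)$, and define $z_1,w_1,w_1'$ by the corresponding geodesic extensions. In normal coordinates at $p$, the smooth mapping $(x,y)\mapsto\exp_x(\tau\exp_x^{-1}y)$ has linear part $(1-\tau)x+\tau y$. So the strict inequalities $|w_1|<|z_1|$ and $|w_1'|<|y_1|$ persist for small $\eta>0$.

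Rotate this configuration about $p$ through the angles $(n-1)\varphi$, and apply Lemma 2.5(i). We obtain an admissible pair with an orbit which moves around a circle by the fixed angle $\varphi$ at each step. □

Theorems 3.1(a) and 3.2(i) give the exact criterion.

**Corollary 3.1.** *Let $\{\theta_n\}\subset[0,1]$, and let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy (3.1). The following are equivalent:*

1. $\sum\theta_n^2<\infty$.
2. *For every admissible pair on every Hadamard space, every orbit of Algorithm 1 $\Delta$-converges to a point of $\Omega$.*
3. *For every admissible pair on every four-dimensional Hadamard manifold, every orbit of Algorithm 1 is bounded.*

**Remark 3.2.** Let $\mathcal P_k$, $k\ge2$, be the manifold of real positive definite $k\times k$ matrices with the affine-invariant metric. It is a homogeneous Hadamard manifold, so its curvature is bounded below. It contains $\mathcal P_2\cong\mathbb H^2\times\mathbb R$ as a totally geodesic submanifold; see [5, Chapter II.10].

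Assume (3.1), and take $\theta_n=\min\{1,cn^{-q}\}$ with $c>0$ and $q\ge0$. On $\mathcal P_k$, convergence holds for all admissible pairs if $q>1/2$, or if $q=1/2$ and $c^2<\rho$. It fails for some admissible pair if $q<1/2$, or if $q=1/2$ and $c^2>500/\varepsilon$. In particular, no constant inertia in $(0,1]$ works for all admissible pairs on $\mathcal P_k$.

**Remark 3.3.** Suppose that $a=b$ and $\alpha_n=\beta_n=\alpha\le2/3$, so that $\rho=\rho_1/2\le1$. The first inequality in Theorem 3.1(c) then gives $\theta<1/3$ and $2\theta/(1-\theta)<2\rho=\rho_1$, so it implies the second. By Theorem 3.2(iii), the resulting bound on $\theta$ cannot be increased on $\mathbb H^2$. For $\alpha=1/2$, this bound is $\sqrt5-2$.

## 4. Applications to Convex Minimization Problems

We return to problem (1.1), now for proper, lower semi-continuous and geodesically convex functions $g_1,g_2$ on a Hadamard space $X$ as in Section 3. For such a function $g$ and $\mu>0$, the proximity operator
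$$Jx=\operatorname{prox}_{\mu g}(x)=\operatorname*{argmin}_{y\in X}\Big\{g(y)+\frac1{2\mu}d^2(x,y)\Big\}$$
is well defined and nonexpansive. It satisfies $F(J)=\operatorname{argmin}g$ and
$$2\mu\big(g(Jx)-g(p)\big)\le d^2(x,p)-d^2(Jx,p)\qquad(x,p\in X).\tag{4.1}$$
Moreover, $g(u)\le\liminf g(u_n)$ whenever $\{u_n\}$ $\Delta$-converges to $u$. These facts can be found in [3, Chapters 2 and 3].

> **Algorithm 2.** Inertial proximal Ishikawa algorithm.
>
> **Initial step.** Choose the data of Algorithm 1 and step sizes $\mu_n,\lambda_n>0$.
>
> **Iterative step.** Choose $z_n$ as in Algorithm 1, and set
> $$y_n=\beta_nz_n\oplus(1-\beta_n)\operatorname{prox}_{\mu_ng_1}(z_n),\qquad x_{n+1}=\alpha_ny_n\oplus(1-\alpha_n)\operatorname{prox}_{\lambda_ng_2}(y_n).$$

**Theorem 4.1.** *Suppose that $g_1$ and $g_2$ have a common minimizer, and that $\inf\mu_n>0$ and $\inf\lambda_n>0$. Assume (3.1) and one of the conditions (a)–(d) of Theorem 3.1. Then every sequence generated by Algorithm 2 $\Delta$-converges to a common minimizer of $g_1$ and $g_2$.*

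*Proof.* Put $T_n=\operatorname{prox}_{\mu_ng_1}$ and $S_n=\operatorname{prox}_{\lambda_ng_2}$. Then $\Omega=\operatorname{argmin}g_1\cap\operatorname{argmin}g_2$. Let $\{u_n\}$ be bounded with $d(u_n,T_nu_n)\to0$. Taking $p\in\Omega$ in (4.1), we get $g_1(T_nu_n)\to\min g_1$. Hence
$$\omega_\Delta(u_n)=\omega_\Delta(T_nu_n)\subset\operatorname{argmin}g_1=\bigcap_nF(T_n).$$
So $\{T_n\}$ satisfies the NST\*-condition, and the same argument applies to $\{S_n\}$. The result follows from Theorem 3.1. □

In a Hilbert space, let $f$ be convex with an $L$-Lipschitz gradient, and let $\mu_n\in(0,2/L)$ converge to a point of $(0,2/L)$. If $f+g$ has a minimizer, the forward-backward operators $\operatorname{prox}_{\mu_ng}(I-\mu_n\nabla f)$ are nonexpansive and satisfy the NST\*-condition; see [6] and [20, Lemma 2.4]. For such step sizes, Theorem 3.1 also applies to the forward-backward algorithms of [20], provided the problems have a common solution.

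## 5. Conclusions

We extended the convergence theorem of [20] from Hilbert spaces to Hadamard spaces and from summable to square-summable inertial parameters. Under the remaining hypotheses of that theorem, and for $\theta_n\in[0,1]$, square summability is exactly the condition for convergence on all Hadamard spaces. On Hadamard manifolds, a lower curvature bound allows small multiples of $n^{-1/2}$, and pinched negative curvature allows constant inertia.

We have not found the exact constant at the order $n^{-1/2}$, where a gap remains between $\rho$ and $500/\varepsilon$. Condition (c) is not shown to be sharp for general pinching and relaxation parameters. Our counterexamples use mappings that vary with $n$, so we make no claim of necessity for a fixed mapping or for proximity operators.
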